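\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tb}{T_{\rm base}}
\newcommand{\Tc}{T_{\rm cov}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{FedStretch: Optimal Round Complexity of System-Heterogeneous Federated Learning via Stretched Gradient Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
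\maketitle

\begin{abstract}
Federated learning (FL) trains one model on devices that differ in their data and in their speed. The FedLGA analysis of this setting bounds the squared gradient norm by $\cO(T^{-1/2})$ after $T$ rounds, under assumptions that include a bounded third derivative. We determine the best possible guarantee. Suppose that $K$ of $N$ devices take part in each round, and that a fraction $\rho$ of the devices complete only $E_s\ge2$ of the $E$ local steps. We give an algorithm, FedStretch, that reaches gradient norm $\eps$ in
\[
\cO\Big(\Big(\frac1E+\frac{\rho^{3/2}}{E_s}\Big)\frac{\sigma_l^2}{K\eps^{7/2}}+\Big(1+\frac{N^{3/4}}{K}\Big)\frac1{\eps^{7/4}}\Big)
\]
rounds after an initialization, where $\sigma_l^2$ is the gradient variance. No bound on data heterogeneity is needed. The resulting rate is $T^{-4/7}$, and slow devices cost less than the harmonic mean of the step counts predicts. Under mean-square smoothness across devices, we prove a lower bound for all randomized algorithms that matches our full bound, initialization included, up to a universal constant. The leading term is also optimal under the original assumptions of FedLGA.
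\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning \cite{mcmahan} fits a joint model to data that stay on many devices. The devices exchange messages with an aggregator in rounds, and usually only a sample of them takes part in a round. They hold different data, and some of them cannot finish the assigned work before the round ends.

Li, Qu, Tang and Lu \cite{fedlga} put both difficulties into one model, in which a fraction $\rho$ of the devices are stragglers. Their algorithm FedLGA completes unfinished updates by a Taylor expansion. Their main results report squared gradient norms of order $\frac{1+\rho}{\sqrt{ENT}}+\frac1T$ for full participation and $\frac{(1+\rho)\sqrt E}{\sqrt{TK}}+\frac1T$ for partial participation. To control the Taylor remainder they assume a bounded third derivative, which enters their bound only through an error term.

Later work treats parts of the problem. SCAFFOLD-M \cite{cheng} handles sampling and arbitrary data at the rate $T^{-1/2}$. Malenia SGD \cite{malenia} handles unequal speeds through their harmonic mean. With a bounded third derivative, a single machine needs $\cO(\sigma_l^2\eps^{-7/2}+\eps^{-7/4})$ stochastic gradients \cite{patitucci}, and a noiseless sum of $N$ functions needs $\widetilde\Theta(N^{3/4}\eps^{-7/4})$ sequential queries \cite{qzhou}. The method of \cite{patitucci} can be run on averaged device gradients, but its leading term then contains both the data heterogeneity and the harmonic mean. We show that neither belongs there. Our contributions are the following.

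\begin{itemize}
\item We propose FedStretch, in which stragglers measure gradient differences over longer segments than the other devices. Its leading term has the straggler factor $1+\rho^{3/2}E/E_s$, where the harmonic mean gives $1+\rho E/E_s$.
\item We prove an accelerated bound for every $K$, with no assumption on data heterogeneity. Under bounded heterogeneity we also prove a bound that does not depend on $N$.
\item We prove a lower bound that matches the first of these bounds in all parameters, with no logarithmic gap.
\end{itemize}

Sec.~\ref{sec:model} states the model and Sec.~\ref{sec:alg} the algorithm. Sec.~\ref{sec:conv} contains the theorems, Sec.~\ref{sec:rel} discusses earlier work, and Sec.~\ref{sec:con} concludes. All proofs are in the appendix. The paper is theoretical and reports no experiments.

\section{Background and Problem Formulation}\label{sec:model}
\subsection{Federated Learning Objective}
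Device $i$ holds a possibly non-convex function $F_i:\RR^d\to\RR$. The joint objective is
\[
f(w)=\frac1N\sum_{i=1}^NF_i(w).
\]
We are given $w^0$ with $f(w^0)-\inf f\le\Delta$, and we seek $\hat w$ with $\EE\|\nabla f(\hat w)\|^2\le\eps^2$. We write $\av(a_i)=\frac1N\sum_ia_i$, $\rms(a_i)=(\av\|a_i\|^2)^{1/2}$ and $\Var(Y)=\EE\|Y-\EE Y\|^2$. The letter $C$ and the symbols $\lesssim$, $\gtrsim$ stand for universal constants.

\subsection{Problem Formulation}
As in the proofs of \cite{fedlga}, a fixed set $\cN_1$ of $\rho N$ devices are stragglers, and $\cN_2$ contains the others. Each device knows its set. A \emph{local step} is one evaluation of a stochastic gradient. The budget per round is $E_i=E$ on $\cN_2$ and $E_i=E_s$ on $\cN_1$, where $2\le E_s\le E$. In the notation of \cite{fedlga}, $E_s=E-\tau_{max}+1$; a straggler that could do more may stop early. A round has three steps.
\begin{itemize}
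\item \textbf{Step I.} A uniformly random set $\cK$ of $K$ distinct devices is drawn, independently of the past.
\item \textbf{Step II.} Each $i\in\cK$ performs at most $E_i$ local steps on $F_i$.
\item \textbf{Step III.} The aggregator collects the results.
\end{itemize}
The case $K=N$ is full participation. An algorithm may be randomized. Each query point may depend arbitrarily on all earlier rounds and on the device's own earlier answers in the current round. The output may depend on everything observed.

Table~\ref{tab:not} lists the notation. The constants $L,M,\sigma_l,\sigma_g$ are those of the assumptions in Sec.~\ref{sec:conv}. The number $E_H$ is within a factor two of the harmonic mean of the $E_i$.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
$\mu=\min\{L,\sqrt{M\eps}\}$,\quad $\kappa=L/\mu$ & curvature scale, condition number\\
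$r=\eps/\mu$,\quad $H=\Delta\mu/\eps^2$ & radius of a stage, order of the number of stages\\
$1/E_\star=1/E+\rho^{3/2}/E_s$ & effective number of local steps\\
$1/E_H=1/E+\rho/E_s$ & harmonic number of local steps\\
$\theta=K/N$,\quad $\Lambda=\min\{\sqrt N\kappa,\ N^{3/4}\sqrt\kappa\}$ & participation rate, sampling cost of a stage\\
$\Tc=1+\log N/\log\frac1{1-\theta}$\quad ($\Tc=1$ if $K=N$) & rounds needed to meet every device\\
$W=\min\{\rho^{-1/2},(E/E_s)^{1/3}\}$ & stretch factor\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

\section{Proposed Algorithm: FedStretch}\label{sec:alg}
\subsection{Design Motivation}
Within distance $r$ of a point $x$, the quadratic Taylor model of $f$ predicts the gradient up to $\cO(\eps)$. FedStretch therefore works in stages of radius $r$. A stage starts from an estimate $h$ of $\nabla f(x)$, and either decreases the model or finds a point where its gradient is small.

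The stragglers make up only a fraction $\rho$ of $f$. The Taylor model of their share is thus accurate up to the larger distance $r/\sqrt\rho$. A straggler can measure a gradient difference over a stretched segment and then shrink the result, which also shrinks its noise. This is the source of the exponent $3/2$. The definition of $W$ gives
\begin{equation}\label{eq:W}
W\ge1,\qquad \rho W^2\le1,\qquad \frac1E+\frac{\rho}{WE_s}\le\frac2{E_\star}.
\end{equation}
Indeed, $\rho/(WE_s)$ equals $\rho^{3/2}/E_s$ if $W=\rho^{-1/2}$, and is at most $1/(W^3E_s)=1/E$ otherwise.

\subsection{Hessian Approximation}
After initialization, devices only compute the \emph{probe} $p_i^n(x,y)$ of Algorithm~\ref{alg:probe}. Its scale is $n\in\{1,2,4,\dots\}$, and it is used with $\|y\|\le nr$. It approximates $\nabla F_i(x+y)-\nabla F_i(x)$. At scale one it also approximates $\nabla^2F_i(x)y$. No Hessian is formed, and the samples at the two points are independent.

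\begin{algorithm}[tb]
\caption{FedStretch: the probe $p_i^n(x,y)$ on device $i$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Set $\lambda=\max\{1,W/n\}$ if $i\in\cN_1$, and $\lambda=1$ otherwise.
\STATE Let $g^+$ and $g^-$ be averages of $\lfloor E_i/2\rfloor$ stochastic gradients at $x+\lambda y$ and at $x$.
\STATE Return $(g^+-g^-)/\lambda$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:stage} uses probes to run a momentum method on the model, with velocity $u_t$. When the sampling variance is large, the aggregator stores each device's last reply $\phi_i$ and extrapolates it with a slope $\dot\phi_i$. The extrapolation is accurate while the path is nearly straight. To keep the path so, $u_t$ is pulled towards its own moving average $v_t$. This pull produces a negative term in the analysis that cancels the extrapolation error.

\begin{algorithm}[tb]
\caption{FedStretch: $\mathrm{Stage}(x,h)$}\label{alg:stage}
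\begin{algorithmic}[1]
\STATE Set $y_0=u_0=v_0=0$, and $\phi_i=\dot\phi_i=0$ for all $i$.
\FOR{$t=0,\dots,B-1$}
\STATE Set $z_t=y_t+u_t/2$. Run a round and collect $p_i=p_i^1(x,z_t)$ for $i\in\cK$.
\STATE $G_t=h+\av(\phi_i)+\frac1K\sum_{i\in\cK}(p_i-\phi_i)$.
\IF{$\alpha>1$}
\STATE Set $\phi_i\leftarrow p_i$ for $i\in\cK$.
\STATE Run a new round and set $\dot\phi_i\leftarrow p_i^1(x,Bv_t)/B$ for the devices selected in it.
\STATE Set $\phi_i\leftarrow\phi_i+\dot\phi_i$ for all $i$.
\ENDIF
\STATE Let $u_{t+1}$ be the projection of $(u_t+\theta v_t-\eta G_t)/(1+\theta)$ onto $\{u:\|u\|\le r/B\}$.
\STATE $v_{t+1}=(1-\theta)v_t+\theta u_{t+1}$ and $y_{t+1}=y_t+u_{t+1}$.
\ENDFOR
\STATE Return $y_B$, $\bar z=\frac1B\sum_tz_t$ and $\bar G=\frac1B\sum_tG_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm of FedStretch}
There are two parameter settings. Setting (a) allows arbitrary data and uses
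\[
\bar N=N,\qquad \alpha=\kappa/\sqrt N.
\]
Setting (b) is for heterogeneity at most $\sigma_g$, where $\sigma_g\ge W\eps$, and uses
\[
\delta=\min\{L,\sqrt{M\sigma_g}\},\qquad \bar N=\sigma_g^2/\eps^2,\qquad \alpha=\delta r/\sigma_g.
\]
In (b) we have $1\le\delta/\mu\le\sqrt{\sigma_g/\eps}$, so $\alpha\le1$. In both settings put $\bar\Lambda=\bar N\min\{\alpha,\sqrt\alpha\}$, which equals $\Lambda$ in (a). With $V=\eps^2+\sigma_l^2/E_\star$ and $\chi(s)=\min\{s^{3/2},s^{1/2}\}$, let
\begin{gather}
S=\lceil H\rceil,\qquad B=\Big\lceil\sqrt\kappa+\frac{V/\eps^2+6\bar\Lambda}{K}\Big\rceil,\qquad \eta=\frac1{\mu B^2},\label{eq:B}\\
m_n=\Big\lceil\frac{\sigma_l^2}{K\eps^2}\Big(\frac{\chi(n)}E+\frac{\rho\,\chi(n/W)}{E_s}\Big)+\frac{\bar N\chi(\alpha n)}K\Big\rceil,\qquad n=1,2,4,\dots\label{eq:m}
\end{gather}

\textbf{Pooling.} To \emph{pool} a request over $m$ rounds, the aggregator sends it in $m$ consecutive rounds. In setting (b), or if $mK\le N$, the result is the average of all $mK$ replies. Otherwise it is the Horvitz--Thompson estimate
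\begin{equation}\label{eq:HT}
\frac1{N(1-(1-\theta)^m)}\sum_{i\text{ seen}}\hat p_i,
\end{equation}
where $\hat p_i$ is the average reply of device $i$.

\textbf{Initialization.} For $m_0$ rounds, each selected device returns an average of $E_i$ stochastic gradients at $w^0$.
\begin{itemize}
\item In (a), $m_0=\lceil\sigma_l^2/(KE_H\eps^2)+2\Tc+S\Lambda/K\rceil$. We set $h_0=\av(\hat p_i)$ if every device was seen, and $h_0=0$ otherwise.
\item In (b), $m_0=\lceil(\sigma_l^2/E_H+\sigma_g^2)/(K\eps^2)\rceil$, and $h_0$ is the average of all replies.
\end{itemize}

Algorithm~\ref{alg:main} assembles the method. It carries the gradient estimate between stages along the binary expansion of the stage index.

\begin{algorithm}[tb]
\caption{FedStretch: aggregator side}\label{alg:main}
\begin{algorithmic}[1]
\FOR{two independent runs started at $w^0$}
\STATE Compute $h_0$.
\FOR{$k=0,\dots,S-1$}
\IF{$k\ge1$}
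\STATE Let $n$ be the largest power of two that divides $k$.
\STATE Pool $p_i^n(w^{k-n},w^k-w^{k-n})$ over $m_n$ rounds, and add the result to $h_{k-n}$ to obtain $h_k$.
\ENDIF
\STATE $(y,\bar z_k,\bar G_k)=\mathrm{Stage}(w^k,h_k)$ and $w^{k+1}=w^k+y$.
\ENDFOR
\STATE Draw $k$ uniformly from $\{0,\dots,S-1\}$ and record the pair $(w^k+\bar z_k,\bar G_k)$.
\ENDFOR
\STATE Return as $\hat w$ the recorded point whose vector $\bar G_k$ is shorter.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
\begin{assumption}[Mean-square Lipschitz gradient]\label{as:1}
$\rms(\nabla F_i(x)-\nabla F_i(y))\le L\|x-y\|$ for all $x,y$.
\end{assumption}
\begin{assumption}[Unbiased gradients]\label{as:2}
A local step of device $i$ at $x$ uses fresh randomness and returns a vector with mean $\nabla F_i(x)$.
\end{assumption}
\begin{assumption}[Bounded local variance]\label{as:3}
That vector has variance at most $\sigma_l^2$.
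\end{assumption}
\begin{assumption}[Lipschitz Hessian]\label{as:4}
$\|\nabla^2F_i(x)-\nabla^2F_i(y)\|\le M\|x-y\|$ for all $i,x,y$.
\end{assumption}

We read the hypotheses of \cite{fedlga} as follows: each $F_i$ is $L$-smooth with third derivative bounded by $M$, Assumptions~\ref{as:2} and \ref{as:3} hold, and $\|\nabla F_i-\nabla f\|\le\sigma_g$ everywhere for every $i$.\footnote{As printed, the smoothness assumption of \cite{fedlga} compares $\nabla F_i$ with $\nabla f$, which would force them to coincide. Its proofs use smoothness of each $F_i$.} We call this the \emph{FedLGA class}. It satisfies Assumptions~\ref{as:1}--\ref{as:4}. All our bounds contain the quantity
\[
\Tb=\frac{H\sigma_l^2}{KE_\star\eps^2}+H\sqrt\kappa+\frac{\sigma_l^2}{KE_H\eps^2}.
\]
In the theorems and corollaries, $\cO$ hides only universal constants.

\subsection{Convergence Analysis for Full Participation}
\begin{theorem}\label{th:full}
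Suppose that Assumptions~\ref{as:1}--\ref{as:4} hold, $K=N$ and $H\ge1$. In setting (a), FedStretch uses $\cO(\Tb)$ rounds and its output satisfies $\EE\|\nabla f(\hat w)\|^2\le C\eps^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:up}.\end{proof}

Running the algorithm with $\eps/\sqrt C$ in place of $\eps$ gives accuracy $\eps^2$ at the same order of cost. We have $H\le\Delta\sqrt M\eps^{-3/2}$ and $H\sqrt\kappa\le\Delta L^{1/2}M^{1/4}\eps^{-7/4}$. Solving for $\eps$ gives a rate.

\begin{corollary}\label{co:full}
For $K=N$ and all sufficiently large $T$, FedStretch achieves within $T$ rounds
\[
\EE\|\nabla f(\hat w)\|^2=\cO\bigg(\Big(\frac{(1+\rho^{3/2}E/E_s)\,\Delta\sqrt M\sigma_l^2}{ENT}\Big)^{4/7}+\frac{\sigma_l^2}{E_HNT}+\Big(\frac{\Delta L^{1/2}M^{1/4}}T\Big)^{8/7}\bigg).
\]
\end{corollary}

\begin{remark}
The full-participation bound of \cite{fedlga} is of order $T^{-1/2}$. It also involves $\sigma_g$ and a remainder in $\EE\|\nabla F_i\|^4$. Corollary~\ref{co:full} has a better exponent and neither of these terms.
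\end{remark}

\begin{remark}
The exponents $4/7$ and $8/7$ are known from the single-machine case. Running \cite{patitucci} on averaged gradients gives them, with $E_H$ in place of $E_\star$. The gain in Theorem~\ref{th:full} is the factor $E_\star/E_H\ge1$ in the leading term. At $\rho=(E_s/E)^{2/3}$ this factor is at least $\frac12(E/E_s)^{1/3}$.
\end{remark}

\subsection{Convergence Analysis for Partial Participation}
\begin{theorem}\label{th:part}
Suppose that Assumptions~\ref{as:1}--\ref{as:4} hold, $1\le K\le N$ and $H\ge1$. In each of the following cases, FedStretch satisfies $\EE\|\nabla f(\hat w)\|^2\le C\eps^2$.
\begin{enumerate}
\item[(a)] In setting (a), it uses $\cO(\Tb+H\Lambda/K+\Tc)$ rounds.
\item[(b)] Suppose also that $\rms(\nabla F_i(x)-\nabla f(x))\le\sigma_g$ for all $x$, where $\sigma_g\ge W\eps$. In setting (b), it uses
$\cO\big(\Tb+\frac{\Delta\delta\sigma_g}{K\eps^3}+\frac{\sigma_g^2}{K\eps^2}\big)$ rounds.
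\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:up}.\end{proof}

\begin{corollary}
For all sufficiently large $T$, setting (a) achieves within $T$ rounds
\[
\EE\|\nabla f(\hat w)\|^2=\cO\bigg(\Big(\frac{\Delta\sqrt M\sigma_l^2}{E_\star KT}\Big)^{4/7}+\frac{\sigma_l^2}{E_HKT}+\Big(\Big(1+\frac{N^{3/4}}K\Big)\frac{\Delta L^{1/2}M^{1/4}}T\Big)^{8/7}\bigg).
\]
Setting (b) achieves this bound with $N^{3/4}/K$ deleted and
$\big(\frac{\Delta\sqrt M\sigma_g^{3/2}}{KT}\big)^{2/3}+\frac{\sigma_g^2}{KT}$ added. Its threshold on $T$ does not depend on $N$.
\end{corollary}

\begin{remark}
The partial-participation bound of \cite{fedlga} grows with $E$. Our leading term decreases with $E$ and does not contain $\sigma_g$, in either setting. Table~\ref{tab:cmp} compares the known bounds.
\end{remark}

\begin{remark}
The noiseless case $K=1$, $E=2$ is finite-sum optimization. If components can be chosen freely, $h_0$ can be computed exactly, and our proof gives $\cO(N+H\Lambda)$ gradient evaluations. The bounds of \cite{agarwal,qzhou} carry additional logarithmic factors. Those papers also certify approximate second-order stationarity, use Hessian--vector products, and require only $\nabla^2f$ to be Lipschitz.
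\end{remark}

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcl}
\toprule
Method & Restrictions & Assumption~\ref{as:4} & Rounds for small $\eps$\\
\midrule
FedLGA \cite{fedlga}, as reported & bounded heterogeneity & yes & $\frac{(1+\rho)^2E}{K}\eps^{-4}+\eps^{-2}$\\
SCAFFOLD-M \cite{cheng} & $\rho=0$ & no & $\frac{\sigma_l^2}{KE}\eps^{-4}+(1+\frac{N^{2/3}}K)\eps^{-2}$\\
Malenia SGD \cite{malenia} & $K=N$ & no & $\frac{\sigma_l^2}{NE_H}\eps^{-4}+\eps^{-2}$\\
\cite{patitucci} on averaged gradients & bounded heterogeneity & yes & $(\frac{\sigma_l^2}{KE_H}+\frac{\sigma_g^2}K)\eps^{-7/2}+\eps^{-7/4}$\\
FastCubic \cite{agarwal,qzhou} & $K=1$, $\sigma_l=0$ & for $f$ & $N^{3/4}\eps^{-7/4}\cdot{\rm polylog}$\\
\midrule
\textbf{FedStretch} & none & yes & $\frac{\sigma_l^2}{KE_\star}\eps^{-7/2}+(1+\frac{N^{3/4}}K)\eps^{-7/4}$\\
\bottomrule
\end{tabular}
\caption{Round bounds, omitting $L,M,\Delta$ and initialization. The first row also omits $\sigma_l$ and $\sigma_g$.}\label{tab:cmp}
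\end{table}

\subsection{Optimality}
Let $T^\star$ be the least $T$ such that, in every dimension, some $T$-round algorithm achieves $\EE\|\nabla f(\hat w)\|^2\le\eps^2$ on every instance with gap at most $\Delta$ that satisfies Assumptions~\ref{as:1}--\ref{as:4}.

\begin{theorem}\label{th:low}
There is a universal $C_1$ such that, whenever $N\ge2$, $\sigma_l>0$ and $H\ge C_1$,
\[
T^\star=\Theta\big(\Tb+H\Lambda/K+\Tc\big).
\]
In particular, if also $\eps\le L^2/(NM)$, then
\[
T^\star=\Theta\bigg(\Big(\frac1E+\frac{\rho^{3/2}}{E_s}\Big)\frac{\Delta\sqrt M\sigma_l^2}{K\eps^{7/2}}+\Big(1+\frac{N^{3/4}}K\Big)\frac{\Delta L^{1/2}M^{1/4}}{\eps^{7/4}}+\frac{\sigma_l^2}{KE_H\eps^2}+\Tc\bigg).
\]
On the FedLGA class with any fixed $\sigma_g>0$, the optimal number of rounds is $\Theta\big(\Delta\sqrt M\sigma_l^2/(KE_\star\eps^{7/2})\big)$ for all sufficiently small $\eps$. All constants in $\Theta$ are universal.
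\end{theorem}
\begin{proof}See Appendix~\ref{ap:low}.\end{proof}

\begin{remark}
At high accuracy, stragglers cost only a constant factor exactly when $\rho=\cO((E_s/E)^{2/3})$. The harmonic mean would put this threshold at $E_s/E$. It governs only the cost of the first gradient estimate.
\end{remark}

\section{Related Works}\label{sec:rel}
Control variates remove the effect of data heterogeneity in SCAFFOLD \cite{scaffold} and SCAFFOLD-M \cite{cheng}. FedNova \cite{fednova} corrects the bias caused by unequal step counts. The harmonic mean is optimal when only $f$ is assumed smooth \cite{malenia}, and similarity assumptions do not remove it for strongly convex problems \cite{tyurin}. Our improvement is consistent with both results: it uses smoothness of the local functions, and the harmonic mean survives in the $\eps^{-2}$ term.

For one machine with a Lipschitz Hessian, the exponent $7/2$ is attained in \cite{flz,nigt} and shown necessary in \cite{arj20}. Our stages follow the online-to-non-convex conversion of Cutkosky, Mehta and Orabona \cite{cmo}, and the look-ahead point $y_t+u_t/2$ is from \cite{patitucci}. Reducing noise by querying an extrapolated point is the idea of implicit gradient transport \cite{igt,nigt}. Recursive gradient differences are used in SPIDER \cite{spider} and are arranged on a binary tree in \cite{arora}. Our table extends that of SAGA \cite{saga}. Control variates corrected by curvature appear in \cite{gower}, and acceleration with the factor $N^{3/4}$ in \cite{agarwal,katx}. What we add is the speed-dependent stretch at each scale, and the coupling of the extrapolated table with the pull towards $v_t$.

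The lower bound uses the gated chains and random rotations of \cite{carmon} and the rarely informative oracle of \cite{arj23}. Lengthening a chain by quadratic blocks is due to D.~Zhou \cite{dzhou}, with a randomized version in \cite{zhang}. Splitting edges between machines goes back to \cite{as15}, and Q.~Zhou \cite{qzhou} assigns them to components to obtain $N^{3/4}\eps^{-7/4}$ for sequential queries. We adapt these ideas to rounds with local steps and stragglers.

\section{Conclusions}\label{sec:con}
We have determined the round complexity of system-heterogeneous non-convex FL under Assumptions~\ref{as:1}--\ref{as:4}, up to a universal constant. On the smaller FedLGA class we have determined the leading term, and the lower-order terms remain open. In particular, we do not claim that the $\sigma_g$ terms of Theorem~\ref{th:part}(b) are optimal. The algorithm needs the problem constants, a fixed set of stragglers, and at least two local steps per device.

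\appendices
\section{Proofs}
We first derive the theorems from four key lemmas. These are proved in Appendix~\ref{ap:key}, using two auxiliary lemmas from Appendix~\ref{ap:aux}.

Sums over $n$ run over $1,2,4,\dots$. Put $\omega(s)=\min\{s^{1/2},s^{-1/2}\}$. For $a,s>0$,
\begin{equation}\label{eq:geo}
\chi(s)=s\,\omega(s),\qquad \frac{\min\{1,s\}^2}{\chi(s)}=\omega(s),\qquad \sum_n\omega(an)\le7\min\{1,a^{-1/2}\}.
\end{equation}
The last bound follows by summing two geometric series with ratio $2^{-1/2}$.

\subsection{Proof of Theorems~\ref{th:full} and \ref{th:part}}\label{ap:up}
\emph{Accuracy.} Consider one run. Let $Q_k(y)=\langle h_k,y\rangle+\frac12\langle y,\nabla^2f(w^k)y\rangle$. Both $w^{k+1}-w^k$ and $\bar z_k$ have norm at most $r$. Lemma~\ref{le:probe}(i) therefore gives
\begin{align}
f(w^{k+1})-f(w^k)&\le Q_k(w^{k+1}-w^k)+r\|h_k-\nabla f(w^k)\|+\eps r,\label{eq:dec}\\
\|\nabla f(w^k+\bar z_k)-\nabla Q_k(\bar z_k)\|&\le\|h_k-\nabla f(w^k)\|+2\eps.\label{eq:mod}
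\end{align}
By Lemma~\ref{le:track}, $\EE\|h_k-\nabla f(w^k)\|^2\le C\eps^2$. Sum \eqref{eq:dec} over $k$ and use $\Delta=H\eps r\le S\eps r$. This yields $\sum_k\EE Q_k(w^{k+1}-w^k)\ge-CS\eps r$. Applying Lemma~\ref{le:stage} to each stage, conditionally on the past, we get
\[
\frac1S\sum_{k=0}^{S-1}\EE\Big[\|\bar G_k\|+\frac1{2\eps}\|\bar G_k-\nabla Q_k(\bar z_k)\|^2\Big]\le C\eps.
\]
Together with \eqref{eq:mod}, this shows that the pair $(x^{(j)},G^{(j)})$ recorded in run $j\in\{1,2\}$ satisfies
\[
\EE\|G^{(j)}\|\le C\eps,\qquad \EE\|G^{(j)}-\nabla f(x^{(j)})\|^2\le C\eps^2.
\]
The runs are independent, and $\min\{a,b\}^2\le ab$ for $a,b\ge0$. Hence
\[
\EE\|\nabla f(\hat w)\|^2\le2\,\EE\|G^{(1)}\|\,\EE\|G^{(2)}\|+2\sum_{j=1}^2\EE\|G^{(j)}-\nabla f(x^{(j)})\|^2\le C\eps^2.
\]

\emph{Number of rounds.} In a run, scale $n$ is used at most $S/n$ times. By \eqref{eq:m}, \eqref{eq:geo} and \eqref{eq:W}, pooling takes at most
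\[
\sum_n\frac Snm_n\le2S+\frac{7S}K\Big(\frac{2\sigma_l^2}{E_\star\eps^2}+\bar\Lambda\Big)
\]
rounds. The stages take at most $2BS$ rounds, and $S\le2H$. The total is $\cO(m_0+\Tb+H\bar\Lambda/K)$. In (a) we have $\bar\Lambda=\Lambda$, and in (b) we have $H\bar\Lambda=\Delta\delta\sigma_g/\eps^3$. Substituting $m_0$ proves Theorem~\ref{th:part}. If $K=N$, then $\Lambda/K\le\sqrt\kappa$ and $\Tc=1$, which proves Theorem~\ref{th:full}.\qed

\subsection{Proof of Theorem~\ref{th:low}}\label{ap:low}
The upper bounds follow from Theorem~\ref{th:part}(a). We bound $T^\star$ below by each term separately. Take $w^0=0$. We may assume that every selected device uses its whole budget. Let $(\mathcal G,\varrho,E')$ be either $(\{1,\dots,N\},1,E)$ or, if $\rho>0$, $(\cN_1,\rho,E_s)$. In $T$ rounds, the devices in $\mathcal G$ make at most $TK\varrho E'$ local steps in expectation.

\emph{Step 1: the initialization terms.} Take $d=1$ and $F_i(w)=\frac L2w^2+c_iw$, with $\av(c_i)=\pm4\eps$. The gap is $8\eps^2/L\le\Delta$ when $C_1\ge8$. We have $|f'(w)|\ge4\eps$ for $w\ge0$ under the plus sign, and for $w<0$ under the minus sign. Suppose that the laws of the observations under the two signs are within total variation $3/4$. Then for one sign $\EE|f'(\hat w)|^2\ge16\eps^2/8>\eps^2$.

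First let $c_i=\pm4\eps/\varrho$ on $\mathcal G$ and $c_i=0$ elsewhere, with Gaussian noise of variance $\sigma_l^2$. By the chain rule, the Kullback--Leibler divergence is at most $32TKE'\eps^2/(\varrho\sigma_l^2)$. If this is at most one, Pinsker's inequality bounds the total variation by $3/4$. Thus
\begin{equation}\label{eq:init}
T^\star\ge\frac{\varrho\sigma_l^2}{32KE'\eps^2}.
\end{equation}
The two choices of $\mathcal G$ give $T^\star\gtrsim\sigma_l^2/(KE_H\eps^2)$.

Next use exact gradients and $c_i=\pm4\eps+s(Z_i-\av(Z_j))$, with independent standard normal $Z_i$. Any $N-1$ of the $c_i$ have a non-degenerate Gaussian law. For large $s$, its two versions are within total variation $1/4$. Let $Y$ count the devices unseen after $T\le\Tc-1$ rounds. Then $\EE Y\ge1$. The events of missing two given devices are negatively correlated, so $\EE Y^2\le\EE Y+(\EE Y)^2$ and $\Pr(Y>0)\ge1/2$. The total variation is at most $1/2+1/4$. Hence $T^\star>\Tc-1$. Since $T^\star$ is an integer,
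\begin{equation}\label{eq:cov}
T^\star\ge\Tc/2\gtrsim N/K.
\end{equation}
The last step uses $\log\frac1{1-\theta}\le2\theta$ for $\theta\le1/2$, and $\Tc\ge1$ otherwise.

\emph{Step 2: a family of chains.} Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix a smooth odd $\Phi$ with $0\le\Phi'\le1$, $\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$. For integers $J,\ell\ge1$, split $y\in\RR^{d_0}$, $d_0=3\ell J$, into $J$ consecutive blocks $(y_{j,1},\dots,y_{j,3\ell})$. Define $b_0=1$ and
\begin{gather*}
a_j=\frac1{\sqrt\ell}\sum_{s\le\ell}y_{j,s},\qquad b_j=\frac1{\sqrt\ell}\sum_{s>2\ell}y_{j,s},\\
\psi(y)=-\sum_{j=1}^J\Psi(b_{j-1})\big(3+\Phi(a_j)\big),\qquad q(y)=\frac\Gamma2\sum_{j=1}^J\sum_{s<3\ell}(y_{j,s+1}-y_{j,s})^2.
\end{gather*}
Here $\Gamma=9(C_0+1)\ell^2$, and $C_0=1+6\sup\Psi'$ bounds the norm of each block of $\nabla\psi$. We call the summands of $q$ \emph{edges}.

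Device $i$ receives $g_i=q_i+\gamma_i\psi$. The form $q_i$ is $q$ with its edges multiplied by weights in $[0,\beta_i]$, where $1\le\beta_i\le N$. We require $\av(q_i)=q$, $\gamma_i\ge0$ and $\av(\gamma_i)=1$. For $U\in\RR^{d\times d_0}$ with orthonormal columns, put
\[
R=N\Gamma+4(C_0\sqrt J+1),\qquad \cS(x)=R\,\Phi\Big(\frac{\|x\|}R\Big)\frac x{\|x\|},\qquad \hat F_i(x)=g_i(U^\top\cS(x))+\frac{\|x\|^2}{16},
\]
with $\cS(0)=0$ and $\hat f=\av(\hat F_i)$. For a scale $\nu>0$, the actual instance is
\[
F_i(w)=\frac{(8\eps)^2}\nu\hat F_i\Big(\frac{\nu w}{8\eps}\Big),\qquad J=\Big\lfloor\frac{\Delta\nu}{384\eps^2}\Big\rfloor.
\]
Suppose $J\ge1$. By Lemma~\ref{le:chain}, the gap is at most $\Delta$, and Assumptions~\ref{as:1} and \ref{as:4} hold if
\begin{equation}\label{eq:class}
C\nu\rms(\ell^2\beta_i+\gamma_i)\le L,\qquad C\nu^2\max_i(1+\gamma_i)\le M\eps.
\end{equation}
The noise allowed for $\hat F_i$ is $\hat\sigma=\sigma_l/(8\eps)$. Whenever Lemma~\ref{le:lift} applies, $\|\nabla f(\hat w)\|>2\eps$ with probability at least $1/2$, so the algorithm fails. It remains to supply the base oracles and levels that this lemma requires. Below, $c_0>0$ is a small universal constant and $\cV_k$ is the span of the first $k$ coordinates.

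\emph{Step 3: the leading term.} Take $\ell=1$, $q_i=q$ and $\beta_i=1$. Let $\gamma_i=1/\varrho$ on $\mathcal G$ and $\gamma_i=0$ elsewhere. Then $\nu=c_0\sqrt\varrho\,\mu$ satisfies \eqref{eq:class}.

Let $j$ be the last nonzero block of $y$, with $j=0$ if $y=0$. The vector $\nabla g_i(y)$ vanishes beyond block $j+1$. Its block $j+1$ has norm at most $\gamma_i$. For $i\in\mathcal G$, the base oracle multiplies this block, if it exists, by $\xi/p$. Here $\xi$ is a Bernoulli coin with mean $p=(1+\varrho^2\hat\sigma^2/2)^{-1}$. This oracle is unbiased, with variance at most $(1/p-1)/\varrho^2=\hat\sigma^2/2$. The other base oracles are exact.

A call maps $\cV_{3j}$ into itself unless it is a \emph{success}, meaning $i\in\mathcal G$ and $\xi=1$. A success maps it into $\cV_{3j+3}$. So we may give each call the level $3\min\{J,\text{number of preceding successes}\}$. If $pTK\varrho E'\le J/4$, Markov's inequality shows that there are fewer than $J$ successes with probability at least $3/4$. Lemma~\ref{le:lift} gives
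\[
T^\star\ge\frac{J\varrho\hat\sigma^2}{8KE'}\gtrsim\frac{H\varrho^{3/2}\sigma_l^2}{KE'\eps^2}
\]
when $J\ge1$. If $J=0$, then $H\sqrt\varrho\lesssim1$, and the last bound on $T^\star$ follows from \eqref{eq:init}. The two choices of $\mathcal G$ give $T^\star\gtrsim H\sigma_l^2/(KE_\star\eps^2)$.

Now let $\eps\to0$ with the other parameters fixed. In these instances each $F_i$ is $C\nu/\varrho$-smooth, and $\|\nabla F_i-\nabla f\|\le8\eps C_0\sqrt J/\varrho$. These bounds are of order $\eps^{1/2}$ and $\eps^{1/4}$. So the instances eventually lie in the FedLGA class. All other terms of the upper bound are $o(\eps^{-7/2})$, which proves the last claim of the theorem.

\emph{Step 4: the terms $H\sqrt\kappa$ and $H\Lambda/K$.} In every block, mark the edges $(s,s+1)$ with $\ell<s\le2\ell$. Number the $J\ell$ marked edges in order, and colour them alternately with two colours. For $1\le N_0\le N/2$, take two disjoint sets of $N_0$ devices, each set owning one colour. In $q_i$, a marked edge has weight $N/N_0$ if $i$ owns it and weight $0$ otherwise. Unmarked edges have weight $1$. Take $\gamma_i=1$ and exact base oracles. We may take $\beta_i=N/N_0$ for owners and $\beta_i=1$ otherwise, so $\rms(\beta_i)\le2\sqrt{N/N_0}$. Then \eqref{eq:class} holds for
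\[
L'=L\sqrt{N_0/N},\qquad \mu'=\min\{\mu,L'\},\qquad \nu=c_0\mu',\qquad \ell=\big\lfloor\sqrt{L'/\mu'}\big\rfloor.
\]

Let $k_m\le d_0-\ell$ be the left endpoint of marked edge $m$, and put $k_m=d_0$ for $m>J\ell$. Suppose that edge $m$ lies in block $j$ and $y\in\cV_{k_m}$. Then $b_{j'}=0$ for all $j'\ge j$, and $a_j$ involves only coordinates before $k_m$. Hence $\nabla\psi(y)\in\cV_{k_m}$. It follows that $\nabla g_i$ maps $\cV_{k_m}$ into itself unless $i$ owns edge $m$. An owner of edge $m$ does not own edge $m+1$.

Start a counter at $m=1$. In each round, calls by owners of edge $m$ get level $k_{m+1}$, and other calls get level $k_m$. After the round, increase $m$ by one if an owner was selected. The output gets level $k_m$. These levels satisfy the conditions of Lemma~\ref{le:lift}. In each round the counter advances with probability at most $\min\{1,KN_0/N\}$. By Markov's inequality, for $J\ge1$,
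\[
T^\star\ge\frac{J\ell}4\max\Big\{1,\frac N{KN_0}\Big\}\gtrsim\frac{\Delta\sqrt{L'\mu'}}{\eps^2}\max\Big\{1,\frac N{KN_0}\Big\}.
\]
For $N_0=\lfloor N/2\rfloor$ we have $L'\ge L/2$ and $\mu'\ge\mu/2$. Then $J\ge1$ for large $C_1$, and $T^\star\gtrsim H\sqrt\kappa$. For $N_0=1$ we obtain $T^\star\gtrsim H\Lambda/K$ if $J\ge1$. If instead $J=0$, then $H\ge C_1$ forces $\mu'=L'$ and $\Delta L'\lesssim\eps^2$. In that case $H\Lambda\lesssim N$, and \eqref{eq:cov} gives the same bound.\qed

\subsection{Proof of Key Lemmas}\label{ap:key}
\begin{lemma}[Gradient tracking]\label{le:track}
In either setting, $\EE\|h_k-\nabla f(w^k)\|^2\le C\eps^2$ for every $k$.
\end{lemma}
\begin{proof}
Consider $k=0$. The replies have average variance at most $\sigma_l^2/E_H$. In (b), the claim follows from Lemma~\ref{le:pool}(i). In (a), we use $(1-\theta)^{\Tc}\le1/N$, $e^{-s}\le s^{-2}$ and $\Lambda^2\ge N\kappa$. Some device is missed with probability at most
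\[
N(1-\theta)^{m_0}\le\frac{e^{-S\Lambda/N}}N\le\frac N{(S\Lambda)^2}\le\frac1{S\kappa}\le\frac{\eps^2}{L\Delta}.
\]
As $f$ is $L$-smooth, $\|\nabla f(w^0)\|^2\le2L\Delta$. So this event contributes at most $2\eps^2$. By Lemma~\ref{le:pool}(ii), its complement also contributes at most $2\eps^2$.

For $k\ge1$, unroll the recursion. Then $h_k-h_0$ is a sum of pooled probes, at most one for each scale. The exact gradient differences that they estimate add up to $\nabla f(w^k)-\nabla f(w^0)$. Each stage moves by at most $r$, so Lemma~\ref{le:probe} applies. Pooling is unbiased for the average mean reply. By Lemma~\ref{le:probe}(iii), the conditional biases add up to a vector of norm at most $\sum_{n<W}4n\eps/W\le8\eps$.

The centred errors are martingale differences, so their second moments add. Fix a scale $n$ and put $s=\alpha n$. By Lemma~\ref{le:pool}, the conditional variance has a noise part and a sampling part. By Lemma~\ref{le:probe}(ii), \eqref{eq:m} and \eqref{eq:geo}, the noise part is at most $C\eps^2(\omega(n)+\omega(n/W))$.

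For the sampling part in (a), the mean replies have mean square at most $2L^2n^2r^2=2N\eps^2s^2$. If $m_nK\le N$, then $s\le1$, and the sampling part is at most $2\eps^2s^2/\chi(s)=2\eps^2\omega(s)$. Otherwise it is at most $8\eps^2s^2e^{-\chi(s)}\le C\eps^2\omega(s)$. In (b), Lemma~\ref{le:probe}(v) bounds it by $49\sigma_g^2\min\{1,s\}^2/(\bar N\chi(s))=49\eps^2\omega(s)$. Summing over $n$ with \eqref{eq:geo} completes the proof.
\end{proof}

\begin{lemma}[One stage]\label{le:stage}
Fix $x$ and $h$, and let $A=\nabla^2f(x)$ and $Q(y)=\langle h,y\rangle+\frac12\langle y,Ay\rangle$. The output of $\mathrm{Stage}(x,h)$ satisfies $\|y_B\|\le r$, $\|\bar z\|\le r$ and
\[
\EE\Big[Q(y_B)+r\|\bar G\|+\frac r{2\eps}\|\bar G-\nabla Q(\bar z)\|^2\Big]\le C\eps r.
\]
\end{lemma}
\begin{proof}
All $u_t$ and $v_t$ have norm at most $r/B$. Hence $y_t$, $z_t$ and $Bv_t$ have norm at most $r$. Sums below run over $0\le t<B$. Write
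\[
G_t=\nabla Q(z_t)+\zeta_t+\xi_t,
\]
where $\xi_t$ is $G_t$ minus its mean given the past. Lemma~\ref{le:probe}(iv) gives $\|\zeta_t\|\le3\eps$. Put
\[
e_t=u_{t+1}-u_t,\qquad s_t=u_{t+1}-v_t,\qquad X=\sum_t\EE\|\xi_t\|^2,\qquad \Sigma=\sum_t\EE\|s_t\|^2.
\]
By \eqref{eq:B}, $\eta L\le1$ and $r^2/(\eta B^2)=\eps r$.

\emph{Step 1: descent.} The point $u_{t+1}$ minimizes $\eta\langle G_t,u\rangle+\frac12\|u-u_t\|^2+\frac\theta2\|u-v_t\|^2$ over the ball of radius $r/B$. By strong convexity, every $u$ in that ball satisfies
\begin{align*}
2\eta\langle G_t,u_{t+1}-u\rangle\le{}&\|u_t-u\|^2-\|u_{t+1}-u\|^2-\|e_t\|^2\\
&+\theta\big(\|v_t-u\|^2-\|u_{t+1}-u\|^2\big)-\theta\|s_t\|^2.
\end{align*}
By convexity, $\theta(\|v_t-u\|^2-\|u_{t+1}-u\|^2)\le\|v_t-u\|^2-\|v_{t+1}-u\|^2$. Sum over $t$, and choose $u$ of norm $r/B$ opposite to $\bar G$:
\begin{equation}\label{eq:reg}
\sum_t\langle G_t,u_{t+1}\rangle+r\|\bar G\|\le\eps r-\frac1{2\eta}\sum_t\big(\|e_t\|^2+\theta\|s_t\|^2\big).
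\end{equation}
Since $Q$ is quadratic,
\begin{align*}
Q(y_{t+1})-Q(y_t)&=\langle\nabla Q(z_t),u_{t+1}\rangle+\tfrac12\langle Ae_t,u_{t+1}\rangle,\\
2\langle Ae_t,u_{t+1}\rangle&=\langle Au_{t+1},u_{t+1}\rangle-\langle Au_t,u_t\rangle+\langle Ae_t,e_t\rangle.
\end{align*}
Summing and using $\|A\|\le L\le1/\eta$ gives
\begin{equation}\label{eq:quad}
Q(y_B)\le\sum_t\langle\nabla Q(z_t),u_{t+1}\rangle+\frac{\eps r}4+\frac1{4\eta}\sum_t\|e_t\|^2.
\end{equation}
Moreover, $|\sum_t\langle\zeta_t,u_{t+1}\rangle|\le3\eps r$, $\EE\langle\xi_t,u_t\rangle=0$, and $-\langle\xi_t,e_t\rangle\le\eta\|\xi_t\|^2+\|e_t\|^2/(4\eta)$. Combining these with \eqref{eq:reg} and \eqref{eq:quad},
\[
\EE\big[Q(y_B)+r\|\bar G\|\big]\le5\eps r+\eta X-\frac\theta{2\eta}\Sigma.
\]
The $\xi_t$ are orthogonal and $\nabla Q$ is affine, so $\frac r{2\eps}\EE\|\bar G-\nabla Q(\bar z)\|^2\le9\eps r+\eta X$. Since $\eta\eps^2B^2=\eps r$, the lemma follows once we show
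\begin{equation}\label{eq:X}
X\le672\,\eps^2B^2+\frac\theta{4\eta^2}\Sigma.
\end{equation}

\emph{Step 2: the variance when $\alpha\le1$.} Here $\phi_i=0$ throughout. In (a) we have $L^2r^2=\kappa^2\eps^2\le\bar\Lambda\eps^2$. In (b) we have $\min\{\sigma_g,\delta r\}^2\le\sigma_g\delta r=\bar\Lambda\eps^2$. Lemmas~\ref{le:probe} and \ref{le:pool}(i) give $\EE\|\xi_t\|^2\le(49\bar\Lambda\eps^2+12V)/K\le12\eps^2B$. This implies \eqref{eq:X}.

\emph{Step 3: the variance when $\alpha>1$.} We are in setting (a), and
\begin{equation}\label{eq:KB}
KB\ge6N^{3/4}\sqrt\kappa\ge N.
\end{equation}
Let $A_i=\nabla^2F_i(x)$. Assumption~\ref{as:1} gives $\rms(A_iy)\le L\|y\|$. Let $\phi_{i,t}$ be the table entry at the start of iteration $t$. Let $\phi_{i,t}^+$ and $\dot\phi_{i,t}$ be the entries after the two refreshes, so that $\phi_{i,t+1}=\phi_{i,t}^++\dot\phi_{i,t}$. Define
\[
P_t=\EE\av\|\phi_{i,t}-A_iz_t\|^2,\qquad \dot P_t=\EE\av\|\dot\phi_{i,t}-A_iv_t\|^2.
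\]
Then $P_0=0$. All quantities with index $-1$ are zero.

A refresh replaces each entry with probability $\theta$, independently of the past. By Lemma~\ref{le:probe}(iv), it changes a mean squared error $P$ into at most $(1-\theta)P+12\theta V$. For slopes, $V$ is replaced by $V/B^2$. We also use $\|a+b\|^2\le(1+\frac\theta2)\|a\|^2+\frac3\theta\|b\|^2$. Since $v_t-v_{t-1}=\theta s_{t-1}$,
\[
\dot P_t\le\Big(1-\frac\theta2\Big)\dot P_{t-1}+3\theta L^2\EE\|s_{t-1}\|^2+\frac{12\theta V}{B^2},
\qquad\text{so}\qquad \sum_t\dot P_t\le6L^2\Sigma+\frac{24V}B.
\]
Next, for $t\le B-2$, put $\pi_t=z_{t+1}-z_t-v_t$. Then
\[
\phi_{i,t+1}-A_iz_{t+1}=(\phi_{i,t}^+-A_iz_t)+(\dot\phi_{i,t}-A_iv_t)-A_i\pi_t,
\]
and therefore
\[
P_{t+1}\le\Big(1-\frac\theta2\Big)P_t+18\theta V+\frac6\theta\big(\dot P_t+L^2\EE\|\pi_t\|^2\big).
\]
From $v_t-u_t=-(1-\theta)s_{t-1}$ we get $\pi_t=s_t+e_t/2=\frac32s_t-\frac{1-\theta}2s_{t-1}$. Hence $\sum_{t\le B-2}\EE\|\pi_t\|^2\le4\Sigma$. Sum the recursion and use $\theta B\ge1$ from \eqref{eq:KB}:
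\[
\sum_tP_t\le36BV+\frac{12}{\theta^2}\Big(10L^2\Sigma+\frac{24V}B\Big)\le324BV+\frac{120L^2}{\theta^2}\Sigma.
\]
Apply Lemma~\ref{le:pool}(i) to the replies $p_i-\phi_{i,t}$. It gives $\EE\|\xi_t\|^2\le(24V+2P_t)/K$, so
\[
X\le\frac{672BV}K+\frac{240L^2}{K\theta^2}\Sigma.
\]
We have $V/K\le\eps^2B$. By \eqref{eq:KB}, $K\theta^3B^4=(KB)^4/N^3\ge960\kappa^2$, which is equivalent to $240L^2/(K\theta^2)\le\theta/(4\eta^2)$. This proves \eqref{eq:X}.
\end{proof}

The next two lemmas use the notation of Step 2 in Appendix~\ref{ap:low}.

\begin{lemma}[Properties of the chain]\label{le:chain}
We have $\|\nabla^2\hat F_i\|\le C(\ell^2\beta_i+\gamma_i)$, $\|\nabla^3\hat F_i\|\le C(1+\gamma_i)$ and $\hat f(0)-\inf\hat f\le6J$. If $y=U^\top\cS(x)$ has $b_J<1$, then $\|\nabla\hat f(x)\|>1/4$.
\end{lemma}
\begin{proof}
The summands of $\psi$ depend on disjoint pairs of orthonormal linear forms. So its second and third derivatives have norm at most $C$, and $\|\nabla\psi\|\le C_0\sqrt J\le R$. Also $\|\nabla^2q_i\|\le4\Gamma\beta_i\le4R$. The map $\cS$ is smooth and is the identity on $\|x\|\le2R$. It satisfies $\|\cS\|\le3R$, $\|D\cS\|\le1$, $\|D^2\cS\|\le C/R$ and $\|D^3\cS\|\le C/R^2$. The chain rule now gives the two derivative bounds. The gap bound follows from $q\ge0$, $q(0)=0$ and $-6J\le\psi\le0$.

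Suppose $\|x\|\ge2R$. The function $q(U^\top\cS(x))$ is nondecreasing along rays. So the radial derivative of $\hat f$ is at least $R/4-C_0\sqrt J\ge1$.

Suppose $\|x\|<2R$. Then $U^\top\nabla\hat f(x)=\nabla g(y)$, where $g=q+\psi+\|\cdot\|^2/16$. We may assume $\|\nabla g(y)\|\le1$. Let $j$ be the first index with $b_j<1$, so that $\Psi(b_{j-1})=1$. The Laplacian of a path on $3\ell$ vertices has smallest nonzero eigenvalue $4\sin^2\frac{\pi}{6\ell}\ge\frac4{9\ell^2}$. Block $j$ of $\nabla q(y)+y/8$ has norm at most $C_0+1$. By the choice of $\Gamma$, the component of block $j$ of $y$ orthogonal to the constants has norm at most $1/4$.

Let $c$ be $\sqrt\ell$ times the mean of that block. Then $|a_j-c|\le1/4$ and $|b_j-c|\le1/4$, so $c<5/4$ and $a_j<3/2$. Let $\mathbf e$ equal $\ell^{-1/2}$ on block $j$ and zero elsewhere. We have $\langle\nabla q,\mathbf e\rangle=0$, and $\psi$ is nonincreasing in $b_j$. Hence
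\[
\langle\nabla g(y),\mathbf e\rangle\le-\Phi'(a_j)+\tfrac38c.
\]
If $a_j\ge-2$, the right side is below $-1+15/32$. If $a_j<-2$, then $c<-7/4$ and it is below $-21/32$. As $\|\mathbf e\|=\sqrt3$, in both cases $\|\nabla g(y)\|>1/(2\sqrt3)>1/4$.
\end{proof}

A \emph{call} is a local step, and we count the output as one final call. Call $\mathsf c$ \emph{precedes} $\mathsf c'$ if it lies in an earlier round, or earlier in the same round on the same device. All other calls precede the output.

\begin{lemma}[Arbitrary algorithms]\label{le:lift}
Let $\hat\sigma>0$. Let the base oracles $o_i(y,\xi)$ be unbiased for $\nabla g_i(y)$, with variance at most $\hat\sigma^2/2$, where each call has a fresh coin $\xi$. Suppose that each call in $T$ rounds has a level $k(\mathsf c)\le d_0$, determined by the device selections and coins alone, with the following properties.
\begin{enumerate}
\item[(i)] If $\mathsf c$, made by device $i$ with coin $\xi$, precedes $\mathsf c'$, then $k(\mathsf c)\le k(\mathsf c')$ and $o_i(\cV_{k(\mathsf c)},\xi)\subseteq\cV_{k(\mathsf c')}$.
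\item[(ii)] The output has level at most $d_0-\ell$ with probability at least $3/4$.
\end{enumerate}
Then, in a sufficiently large dimension $d$, every $T$-round algorithm has $\|\nabla\hat f\|>1/4$ at its output with probability at least $1/2$, for some $U$ and some unbiased oracles for the $\nabla\hat F_i$ with variance at most $\hat\sigma^2$.
\end{lemma}
\begin{proof}
For $\tau>0$, let $[y]$ be $y$ with all coordinates after the last one of modulus greater than $\tau$ set to zero. If there is no such coordinate, $[y]=0$. Then $\|y-[y]\|\le\tau\sqrt{d_0}$. Put $p'=1/(8(TKE+1))$. At a point $x$, with $y=U^\top\cS(x)$, device $i$ receives
\[
D\cS(x)^\top U\Big(o_i([y],\xi)+\frac{\xi'}{p'}\big(\nabla g_i(y)-\nabla g_i([y])\big)\Big)+\frac x8,
\]
where $\xi'$ is an independent Bernoulli coin with mean $p'$. This is unbiased for $\nabla\hat F_i(x)$. Each $\nabla g_i$ is Lipschitz. So we can fix $\tau<\ell^{-1/2}$, independently of $d$ and $U$, for which the variance is at most $\hat\sigma^2$.

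Draw $U$ uniformly. Define an \emph{ideal run} with the same selections, coins $\xi$ and algorithm randomness. In it $\xi'=0$, and a call of level $k$ is answered after replacing $y$ by its projection onto $\cV_k$. Condition on all randomness except $U$, which fixes the levels. By (i) and induction over the calls, an ideal query point $x$ of level $k$ is a function of the first $k$ columns of $U$.

Given these columns, each later column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Chebyshev's inequality gives
\[
\Pr\big(|\langle U_j,\cS(x)\rangle|>\tau\big)\le\frac{9R^2}{\tau^2(d-d_0)}.
\]
Take a union bound over calls and columns. For large $d$, with probability at least $7/8$, every ideal call has $|y_j|\le\tau$ for all $j$ above its level. On this event the projection does not change $[y]$. With probability at least $7/8$, all coins $\xi'$ are zero. When both events hold, the real and ideal runs coincide, by induction over the calls.

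With (ii), the output therefore has $b_J\le\tau\sqrt\ell<1$ with probability at least $1/2$. This holds on average over $U$, and hence for some fixed $U$. Lemma~\ref{le:chain} finishes the proof.
\end{proof}

\subsection{Proof of Auxiliary Lemmas}\label{ap:aux}
\begin{lemma}[Probes]\label{le:probe}
Let $\|y\|\le nr$. Write $p_i=p_i^n(x,y)$, $\bar p_i=\EE p_i$, $D_i=\nabla F_i(x+y)-\nabla F_i(x)$ and $A_i=\nabla^2F_i(x)$.
\begin{enumerate}
\item[(i)] If $\|y\|\le r$, then $\|\nabla f(x+y)-\nabla f(x)-\nabla^2f(x)y\|\le2\mu\|y\|$.
\item[(ii)] $\av\Var(p_i)\le6\sigma_l^2\big(\frac1E+\frac\rho{E_s}\min\{1,n/W\}^2\big)$ and $\av\|\bar p_i\|^2\le2L^2n^2r^2$.
\item[(iii)] If $n\ge W$, then $\bar p_i=D_i$. If $n<W$, then $\rms(\bar p_i-D_i)\le4n\eps$ and $\|\av(\bar p_i-D_i)\|\le4n\eps/W$.
\item[(iv)] If $n=1$, then $\av\|\bar p_i-A_iy\|^2\le8\eps^2$ and $\av\EE\|p_i-A_iy\|^2\le12V$.
\item[(v)] Under the hypotheses of Theorem~\ref{th:part}(b), $\rms(\bar p_i-\av(\bar p_j))\le7\min\{\sigma_g,\delta nr\}$.
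\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal R_i(z)=\nabla F_i(x+z)-\nabla F_i(x)-A_iz$. Assumption~\ref{as:1} gives $\rms(\mathcal R_i(z))\le2L\|z\|$. Assumption~\ref{as:4} gives $\|\mathcal R_i(z)\|\le M\|z\|^2/2$. Either $\mu=L$ or $\mu=Mr$. Using $\sqrt\rho\,W\le1$, in both cases we get
\begin{align}
\rms(\mathcal R_i(z))&\le2\mu\|z\|&&\text{for }\|z\|\le r,\label{eq:R1}\\
\rms(\mathbf 1_{i\in\cN_1}\mathcal R_i(z))&\le2\mu\|z\|&&\text{for }\|z\|\le Wr.\label{eq:R2}
\end{align}
Part (i) follows from \eqref{eq:R1}.

For (ii), $\lfloor E_i/2\rfloor\ge E_i/3$, so a probe with stretch $\lambda$ has variance at most $6\sigma_l^2/(E_i\lambda^2)$. For the second bound, apply Assumption~\ref{as:1} separately to $\cN_1$ and $\cN_2$.

For (iii), nothing is stretched if $n\ge W$. If $n<W$, then $\bar p_i-D_i$ is zero on $\cN_2$. On $\cN_1$ it equals $\mathcal R_i(\lambda y)/\lambda-\mathcal R_i(y)$, with $\lambda=W/n$. By \eqref{eq:R2}, its root mean square is at most $4\mu\|y\|\le4n\eps$. It is supported on $\rho N$ devices, so the Cauchy--Schwarz inequality gains the factor $\sqrt\rho\le1/W$ for its average.

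For (iv), $\bar p_i-A_iy$ equals $\mathcal R_i(y)$ on $\cN_2$ and $\mathcal R_i(Wy)/W$ on $\cN_1$. By \eqref{eq:R1} and \eqref{eq:R2}, each set contributes at most $4\eps^2$. By (ii) and \eqref{eq:W}, the average variance is at most $12\sigma_l^2/E_\star$.

For (v), put $Z_i=\nabla F_i-\nabla f$. Its Jacobian is $2M$-Lipschitz. For a unit vector $u$ and $t>0$, Taylor's formula at any point gives the Landau-type bound $\rms(\nabla Z_i\,u)\le2\sigma_g/t+Mt$. Take $t=\sqrt{\sigma_g/M}$. Assumption~\ref{as:1} also bounds the left side by $L$, so it is at most $3\delta$. Integrating along the segment,
\[
\rms(D_i-\av(D_j))=\rms(Z_i(x+y)-Z_i(x))\le\min\{2\sigma_g,3\delta nr\}.
\]
For $n<W$ we have $n\eps\le\min\{\sigma_g,\delta nr\}$, because $W\eps\le\sigma_g$ and $\mu\le\delta$. Add the bound from (iii), and use that the mean minimizes the mean squared deviation.
\end{proof}

\begin{lemma}[Pooling]\label{le:pool}
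Suppose that a request is sent in $m$ rounds and that the replies are independent. Let those of device $i$ have mean $\bar p_i$, and let $\varsigma^2$ be the average of the devices' variances.
\begin{enumerate}
\item[(i)] The average of all replies has mean $\av(\bar p_i)$ and variance at most $\big(\varsigma^2+\av\|\bar p_i-\av(\bar p_j)\|^2\big)/(mK)$.
\item[(ii)] $\EE\big\|\frac1N\sum_{i\text{ seen}}(\hat p_i-\bar p_i)\big\|^2\le2\varsigma^2/(mK)$.
\item[(iii)] If $mK>N$, then \eqref{eq:HT} has mean $\av(\bar p_i)$ and variance at most $\frac{8\varsigma^2}{mK}+\frac4Ne^{-mK/N}\av\|\bar p_i\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the rounds are independent. In one round, the noise contributes $\varsigma^2/K$. Sampling without replacement contributes at most $1/K$ times the population variance of the $\bar p_i$.

For (ii), condition on the selections. The summands are then independent and centred. The number $n_i$ of visits to device $i$ is binomial with parameters $m$ and $\theta$. The claim follows from $\EE[\mathbf 1_{n_i\ge1}/n_i]\le2\,\EE[1/(n_i+1)]\le2/(m\theta)$.

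For (iii), let $I_i$ indicate that $i$ was seen. Its mean is $\varpi=1-(1-\theta)^m\ge1/2$, which gives unbiasedness. For $i\ne j$, let $\varpi_2=\EE I_iI_j$. Both devices are missed in a round with probability $\frac{(N-K)(N-K-1)}{N(N-1)}\le(1-\theta)^2$, so $\varpi_2\le\varpi^2$. Also $\varpi-\varpi_2\le1-\varpi\le e^{-mK/N}$. Thus
\[
\EE\Big\|\sum_i(I_i-\varpi)\bar p_i\Big\|^2=(\varpi-\varpi_2)\sum_i\|\bar p_i\|^2+(\varpi_2-\varpi^2)\Big\|\sum_i\bar p_i\Big\|^2\le e^{-mK/N}\sum_i\|\bar p_i\|^2.
\]
For $N=1$ the left side is zero. Divide by $N^2\varpi^2$ and add the noise part, which is at most $\varpi^{-2}$ times the bound in (ii).
\end{proof}

\end{document}
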